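# An Active-Set Analysis of Bilevel Problems with a Nonconvex Quadratic Lower Level: The Smoothed Number of Optimal Active Sets Is Quasi-Polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study bilevel problems with $k$ leader variables whose lower level is a possibly nonconvex quadratic program with $m$ linear constraints. The Karush–Kuhn–Tucker (KKT) reformulation of such a problem becomes exact after adding one cut for each active set that is globally optimal for some leader decision. We estimate the number of these sets when the linear cost and the right-hand side of the lower level receive independent uniform noise of size $1/(2K)$. Here $K$ bounds the lower-level dimensions, the norms and Lipschitz constants of the data, the radius of the feasible sets, and the reciprocal of a uniform Slater margin. The expected number of optimal active sets is at most $K^{O(k\log 2m)}$, whatever the number of negative eigenvalues. This is nearly sharp: for infinitely many $K$, a concave lower level with $k=1$ has $K^{\Omega(\log K/\log\log K)}$ optimal active sets with probability tending to one.

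**Keywords:** bilevel optimization; nonconvex quadratic programming; active-set strategy; KKT conditions; smoothed analysis

**MSC:** 90C20; 90C26; 90C31; 68Q25

## 1. Introduction

We consider the optimistic bilevel problem

$$
\begin{array}{ll}
\min_{v\in U,\,w} & f_u(v,w)\\
\text{s.t.} & g_u(v,w)\le 0,\\
& w\in\operatorname{argmin}_{w'}\{f_l(v,w'):\ A(v)w'\le h(v)+b\},
\end{array}\tag{1}
$$

where

$$f_l(v,w)=\tfrac12w^TQ(v)w+(q(v)+c)^Tw .$$

The set $U\subseteq[-1,1]^k$ is compact, $k\ge1$, $w\in\mathbb R^n$, and $A(v)$ has $m$ rows. The functions $f_u$ and $g_u$ are continuous. The symmetric matrix $Q(v)$ may be indefinite, and argmin denotes the global minimizers. The vectors $b$ and $c$ are small perturbations.

Elsobky and Ashry [1] replace the lower level by its KKT conditions, smooth them with the Fischer–Burmeister function, and apply an active-set trust-region method. On the basis of sixteen test problems, each with at most two leader variables, they report that this approach also copes with nonconvex levels. For a nonconvex follower, however, the KKT conditions are only a relaxation [2]. To make them exact, one must compare the KKT point with the follower's alternatives. This raises the question of how many alternatives matter when the leader has few variables.

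**Definition 1.** *A set $I\subseteq\{1,\dots,m\}$ is an optimal active set if, for some $v\in U$, it is the set of constraints active at a global minimizer of the lower level. The number of optimal active sets is denoted by $N$.*

In the worst case, $N$ is exponential already for a linear follower and $k=1$ [3], and the bilevel problem is then NP-hard [4]. Generic perturbations make minimizers nondegenerate [5], but this gives no quantitative bound.

Smoothed analysis supplies such bounds in two settings. For linear programs, one-parameter paths have polynomially many pieces in expectation after the matrix is perturbed [6,7]. Related bounds use random right-hand sides and objectives [8,9]. For binary programs, the gaps around the optimum are inverse polynomial [10], and there are polynomially many Pareto optima for a fixed number of criteria [11,12]. Concave objectives of fixed rank over integral polytopes are treated in [13]. We know of no subexponential bound for indefinite quadratic programs of unrestricted rank.

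These results suggest a polynomial bound for (1). We show that the true order is quasi-polynomial. Assume that the lower level has Lipschitz data, bounded feasible sets and a uniform Slater margin, all controlled by one number $K$ (Section 3.1). Let the entries of $b$ and $c$ be independent and uniform on $[-1/(2K),1/(2K)]$. There are absolute constants $C,c_0>0$ with the following properties.

- Every such problem satisfies $\mathbb EN\le K^{Ck\log(2m)}$ (Theorem 1).
- For infinitely many $K$, some such problem with $k=1$ has $N\ge K^{c_0\log K/\log\log K}$ with probability tending to one (Theorem 2).

Both bounds reflect one mechanism. A nonconvex program can use its choice among local minimizers to cancel the noise in a constraint, and the resulting small slacks can create new local minimizers at a finer scale. The upper bound shows that each polynomial refinement of the scale halves the number of small slacks that can be sustained. The lower bound realizes such a cascade.

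Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\log$ has base 2, and $C$ denotes absolute constants that may change between occurrences. We write $t_\pm=\max\{\pm t,0\}$.

Section 2 relates $N$ to an exact reformulation of (1). Section 3 proves the upper bound. Section 4 constructs the test problems for the lower bound, and Section 5 gives concluding remarks.

## 2. Active-Set Technique

For $I\subseteq\{1,\dots,m\}$ and $v\in U$, consider the linear system

$$
\nabla_wf_l(v,w)+A_I(v)^T\lambda=0,\quad \lambda\ge0,\quad A_I(v)w=h_I(v)+b_I,\quad A(v)w\le h(v)+b. \tag{2}
$$

Two solutions $w,w'$ have the same objective value, because both gradients are orthogonal to $w-w'$ and $f_l$ is quadratic. Denote this value by $\phi_I(v)$, and put $\phi_I(v)=+\infty$ if (2) has no solution. For a list $\mathcal L$ of index sets, consider

$$
\begin{array}{ll}
\min_{v\in U,\,w} & f_u(v,w)\\
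\text{s.t.} & g_u(v,w)\le0,\quad w\text{ is a KKT point of the lower level at }v,\\
& f_l(v,w)\le\phi_I(v),\quad I\in\mathcal L .
\end{array}\tag{3}
$$

The list can be generated by a classical exchange scheme [14,15].

**Algorithm 1** (Generation of active sets)

*Step 0.* Choose $\varepsilon>0$ and set $\mathcal L=\emptyset$.

*Step 1.* If (3) is infeasible, stop. Otherwise find a feasible $(v,w)$ within $\varepsilon$ of its infimum.

*Step 2.* Find a global minimizer $w'$ of the lower level at $v$.

*Step 3.* If $f_l(v,w)=f_l(v,w')$, stop. Otherwise add the active set of $w'$ to $\mathcal L$ and go to Step 1.

**Lemma 1.** *Suppose that the lower-level feasible sets are nonempty and uniformly bounded. If $\mathcal L$ contains all optimal active sets, then (1) and (3) have the same feasible set. Algorithm 1 stops within $N+1$ rounds. It either proves that (1) is infeasible or returns an exactly feasible, $\varepsilon$-optimal point.*

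**Proof.** The constraints are linear in $w$, so global minimizers are KKT points. Each $\phi_I(v)$ is at least the lower-level optimal value, with equality when $I$ is the active set of a minimizer at $v$. Hence (3) is always a relaxation, and it is exact for the full list. A set added in Step 3 satisfies $\phi_I(v)<f_l(v,w)$, so it was not yet in $\mathcal L$. □

## 3. Smoothed Analysis

### 3.1. Standard Assumptions

Let $K\ge8$, and let $\mathbf 1$ be the vector of ones.

**[SA₁.]** We have $n,m\le K$ and $\|Q(v)\|,\|A(v)\|,\|q(v)\|\le K$ on $U$. The maps $Q,A,q,h$ are $K$-Lipschitz with respect to the maximum norm of $v$.

**[SA₂.]** For each $v\in U$, the system $A(v)w\le h(v)-K^{-1}\mathbf 1$ has a solution. Every solution of $A(v)w\le h(v)+K^{-1}\mathbf 1$ satisfies $\|w\|\le K$.

**[SA₃.]** The entries of $b$ and $c$ are independent and uniform on $[-\sigma,\sigma]$, where $\sigma=1/(2K)$.

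Assumptions SA₁ and SA₂ persist when $K$ increases, so smaller noise levels are covered too.

The lemmas below concern a *frozen problem*

$$\min\{\tfrac12w^TQw+(q+c)^Tw:\ Aw\le h+b\}. \tag{4}$$

Its constant data satisfy SA₁–SA₂, except that we allow $\|Q\|\le2K$. The vector $b$ is as in SA₃. Independently, $c$ is uniform on $[-\sigma',\sigma']^n$, with $\sigma\le\sigma'\le2\sigma$. We write $\theta=(b,c)$. A $\zeta$*-minimizer* is a feasible point whose value is within $\zeta$ of the minimum.

### 3.2. Main Lemmas

**Lemma 2.** *For frozen problems the following hold.*

*(i) Multipliers at global minimizers satisfy $\|\lambda\|_1\le K^C$.*

*(ii) If the data of two frozen problems, including $\theta$, differ by at most $\delta$, then every minimizer of one lies within $K^C\delta$ of a $K^C\delta$-minimizer of the other.*

*(iii) Almost every $\theta$ is regular, meaning that the minimizer is unique and its active rows are linearly independent.*

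**Proof.** By SA₂, some feasible $w^\circ$ has all slacks at least $1/(2K)$. Multiplying the stationarity equation by $w-w^\circ$ gives (i).

Suppose that $\|w\|\le K$ and that $w$ violates the constraints by at most $\delta'$. Moving the fraction $\min\{1,2K\delta'\}$ of the way to $w^\circ$ restores feasibility and moves $w$ by at most $4K^2\delta'$. Applying this to a minimizer of each problem gives (ii).

For (iii), dependent rows $I$ can be active together only if $h_I+b_I$ lies in a proper subspace. The optimal value is concave in $c$, hence differentiable almost everywhere, and every minimizer is a supergradient. □

For regular $\theta$, let $I(\theta)$ be the active set of the minimizer. Put $\alpha=\sigma/(2nK)$. The next lemma uses Minty's parametrization of a monotone graph [16].

**Lemma 3.** *Fix $b$ and $0<\rho\le1$. Let $W(c)$ be the set of $(\alpha\rho^2/n)$-minimizers of (4). Let $Y(c)$ be the union of the open balls of radius $\alpha\rho$ centered at $c-\alpha w$, $w\in W(c)$, and let $V$ be the volume of one such ball. If $y$ is uniform on the cube of half-width $(1+1/n)\sigma'$, then every measurable $\chi\ge0$ satisfies*

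$$\mathbb E_c\Big[V^{-1}\int_{Y(c)}\chi\Big]\le5\,\mathbb E\chi(y). \tag{5}$$

*In particular, $W(c)$ is covered by a number of balls of radius $2\rho$ whose mean is at most 5.*

**Proof.** For $w\in W(c)$ and $w'\in W(c')$, near-optimality gives $(c-c')^T(w-w')\le2\alpha\rho^2/n$. Therefore

$$\|c-c'\|^2\le\|(c-\alpha w)-(c'-\alpha w')\|^2+4\alpha^2\rho^2/n .$$

For fixed $y$, the set $\{c:y\in Y(c)\}$ thus has diameter at most $2\alpha\rho\sqrt{1+1/n}$. The isodiametric inequality says that a set has at most the volume of a ball of the same diameter. So this set has volume at most $\sqrt e\,V$.

Since $\alpha K+\alpha\rho\le\sigma'/n$, the set $Y(c)$ lies in the range of $y$. Fubini's theorem gives (5) with the constant $\sqrt e\,(1+1/n)^n<5$.

Finally, the points of a maximal $2\rho$-separated subset of $W(c)$ give disjoint balls in $Y(c)$. Take $\chi=1$. □

**Lemma 4.** *For each integer $p\ge1$, the probability that at least $p$ active constraints have multipliers below $K^{-8}$ is at most $K^{-p}$.*

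**Proof.** Fix a typical $b$ and a set $J$ of $p$ indices. Let $\mathcal C$ be the set of costs $c$ in the cube for which $\theta$ is regular, $J\subseteq I(\theta)$ and $\lambda_J\in[0,K^{-8})^J$.

Replacing $c$ by $c-A_J^Tu$, with $u\ge0$, adds a nonnegative combination of the slacks in $J$ to the objective, up to a constant. The minimizer remains the same and remains unique, while $\lambda_J$ becomes $\lambda_J+u$.

Hence the translates $\mathcal C-K^{-8}A_J^Tz$, with $z\in\{0,\dots,\lceil K^3\rceil-1\}^J$, are disjoint. They lie in the cube of half-width $(1+1/n)\sigma'$. Thus $\mathbb P(\mathcal C)\le eK^{-3p}$. Summing over the at most $K^p$ choices of $J$ completes the proof. □

A $T$*-cell* is a box in a fixed partition of the range of $\theta$ into congruent boxes with sides between $T$ and $2T$. The next lemma is the main step.

**Lemma 5.** *There is $T\ge K^{-C\log(2m)}$ with the following property. For every integer $p\ge1$, one can assign to each $T$-cell a list of at most $K^{9p}$ index sets such that $I(\theta)$ belongs to the list of its cell with probability at least $1-K^{2-p}$.*

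**Proof.** Let $j_*=\lceil\log m\rceil$ and $p_j=\max\{p,\lceil m2^{-j}\rceil\}$. With a large absolute constant $C_1$, define

$$\tau_0=1,\qquad T_j=K^{-C_1}\tau_j,\qquad \tau_{j+1}=K^{-20}T_j .$$

Let $\mathcal E_j$ be the set of regular $\theta$ for which

- fewer than $p$ active constraints have multipliers below $K^{-8}$, and
- at most $p_j$ inactive constraints have slack at most $\tau_j$.

By Lemma 4, $\mathbb P(\mathcal E_0^c)\le K^{-p}$. We alternate between two steps.

*Firstly, few small slacks give a short list.* By Lemma 2(ii), the minimizers for all data in a $T_j$-cell lie within $K^CT_j$ of the $K^CT_j$-minimizers for any one $\theta$ in that cell. Apply Lemma 3 with $\rho=K^C\sqrt{T_j}$, and then Markov's inequality. Outside cells of total probability $5K^{-p}$, the minimizers for all data in the cell are covered by $K^p$ balls of radius $K^C\sqrt{T_j}$. Call such cells *tame*.

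Take $\theta,\theta'\in\mathcal E_j$ in one tame cell, with minimizers in the same ball. Denote their multipliers by $\lambda,\lambda'$, their slack vectors by $s,s'$, and differences by $\Delta$. Subtract the stationarity equations and multiply by $\Delta w$. Since $A\Delta w=\Delta b-\Delta s$, we obtain

$$\lambda^Ts'+\lambda'^Ts=-\Delta w^TQ\Delta w-\Delta c^T\Delta w-\Delta\lambda^T\Delta b\le K^CT_j. \tag{6}$$

Choose $C_1$ so that the right-hand side is at most $K^{-8}\tau_j$. Every $i\in I(\theta)\setminus I(\theta')$ then has either $\lambda_i<K^{-8}$ or $0<s_i'\le\tau_j$. By symmetry,

$$|I(\theta)\triangle I(\theta')|\le2(p+p_j)\le4p_j .$$

Give a tame cell the list of all $I(\theta)$ with $\theta\in\mathcal E_j$ in that cell. Give the other cells empty lists. Each list has at most $K^p(m+1)^{4p_j}\le K^{9p_j}$ members.

*Secondly, a short list gives fewer small slacks at the next scale.* If $\theta$ is regular and $I(\theta)=I$, the minimizer is the only stationary point of the objective on $\{w:A_Iw=h_I+b_I\}$. Otherwise the objective would be constant along a line through the minimizer, contradicting uniqueness. The minimizer is therefore a function of $(b_I,c)$ alone.

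Conditional on a $T_j$-cell, the remaining entries of $b$ are independent of $(b_I,c)$ and of each other. Hence, for $J$ disjoint from $I$,

$$\mathbb P\big(I(\theta)=I,\ s_i\le\tau\text{ for all }i\in J\ \big|\ \text{cell}\big)\le(\tau/T_j)^{|J|}. \tag{7}$$

Take $\tau=\tau_{j+1}$, and sum over the list and over all $J$ of size $p_{j+1}$. Since $p_j\le2p_{j+1}$, the sum is at most

$$K^{9p_j}(mK^{-20})^{p_{j+1}}\le K^{-p}.$$

Thus $\mathbb P(\mathcal E_{j+1}^c)\le\mathbb P(\mathcal E_j^c)+6K^{-p}$.

Finally, $p_{j_*}=p$. The lists at the scale $T=T_{j_*}$, which does not depend on $p$, fail with probability at most $6(j_*+1)K^{-p}\le K^{2-p}$. □

For $I_0\subseteq I_1$, let $\mathcal A(I_0,I_1)$ be the affine space of all $\theta$ for which the equations

$$Qw+q+c+A_{I_0}^T\lambda=0,\qquad A_{I_1}w=h_{I_1}+b_{I_1}$$

have a solution $(w,\lambda)$, without sign conditions.

**Lemma 6.** *Conditional on a $T$-cell, $\theta$ is within distance $\rho$ of $\mathcal A(I_0,I_1)$ with probability at most $(K\rho/T)^d$, where $d=|I_1\setminus I_0|$.*

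**Proof.** The space is parametrized by $w$, $\lambda$ and the entries of $b$ outside $I_1$, so its codimension is at least $d$. Take $d$ orthonormal normal vectors. By the Cauchy–Binet formula, their matrix has a $d\times d$ minor of modulus at least $(n+m)^{-d/2}$. Conditioning on the other coordinates bounds the probability by $(2\sqrt{n+m}\,\rho/T)^d\le(K\rho/T)^d$. □

### 3.3. Main Results

**Theorem 1.** *Under standard assumptions SA₁–SA₃,*

$$\mathbb EN\le K^{Ck\log(2m)}$$

*with an absolute constant $C$. For every $\varepsilon>0$, the expected number of rounds of Algorithm 1 is at most one more than this bound.*

**Proof.** Let $T$ be as in Lemma 5. We will choose $\rho=K^{-C}T$ and then $\delta=K^{-C}\rho^2$, with sufficiently large constants.

Cover $U$ by at most $(3/\delta)^k$ subsets of diameter at most $\delta$. Fix one subset, and freeze the data at one of its points. Let $\mathcal I_0$ be the family of active sets that are optimal for some $v$ in this subset. It suffices to show that $\mathbb E|\mathcal I_0|\le20K$.

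Introduce a second frozen problem, with $Q+\alpha\,\mathrm{Id}$ in place of $Q$ and $y$ in place of $c$. Hats refer to this problem. For regular $(b,y)$, let $\hat w$ be its minimizer and $\hat I$ its active set. Let $\chi(b,y)$ count the sets $I'$ for which $(b,y)$ is within $K^C\rho$ of both

$$\hat{\mathcal A}(I',I'\cup\hat I)\qquad\text{and}\qquad\hat{\mathcal A}(\hat I,I'\cup\hat I). \tag{8}$$

Take $I'\in\mathcal I_0$, with minimizer $w'$ and multiplier $\lambda'$. By Lemma 2 and the choice of $\delta$, there is $w\in W(c)$ with $\|w-w'\|\le\rho$.

Let $y=c-\alpha w+a$, where $\|a\|<\alpha\rho$. Up to a constant, the second objective at a point $u$ equals the first objective plus

$$\tfrac\alpha2\|u-w\|^2+a^T(u-w).$$

Comparing $u=\hat w$ with $u=w$ gives

$$\tfrac\alpha2\|\hat w-w\|^2\le\alpha\rho^2+\alpha\rho\|\hat w-w\|.$$

Hence $\|\hat w-w'\|\le4\rho$.

All constraints in $I'\cup\hat I$ therefore hold as equations, up to $K^C\rho$, at both $w'$ and $\hat w$. Moreover, $(w',\lambda')$ satisfies the stationarity equation of the second problem up to $K^C\rho$. So $I'$ is counted by $\chi(b,y)$ for almost every $y$ in a ball of volume $V$ inside $Y(c)$. Lemma 3 yields

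$$\mathbb E|\mathcal I_0|\le\mathbb E\Big[V^{-1}\int_{Y(c)}\chi(b,\cdot)\Big]\le5\,\mathbb E\chi(b,y).$$

To estimate the last term, write $I'=\hat I\triangle D$, where $|D|=d\ge1$. Apply Lemma 5 to the second problem with $p=2d$. For each member $\hat I$ of a list, Lemma 6 applies to one of the spaces (8) with exponent at least $d/2$. Thus $\hat I\triangle D$ is counted with probability at most

$$K^{2-2d}+K^{18d}(K^C\rho/T)^{d/2}\le2K^{2-2d},$$

by the choice of $\rho$. Summing over $D$ gives

$$\mathbb E\chi\le1+\sum_{d\ge1}2K^{2-d}\le4K.$$

This proves the bound on $\mathbb EN$. The last assertion follows from Lemma 1. □

**Corollary 1.** *Under standard assumptions SA₁–SA₃, fix $v\in U$. With probability at least $1-2/K$, the lower-level minimizer is unique, all its active multipliers are at least $K^{-8}$, and all its positive slacks are at least $K^{-C\log(2m)}$.*

**Proof.** Use Lemma 4 with $p=1$, Lemma 5 with $p=4$, and (7) with $|J|=1$ and $\tau=K^{-39}T$. □

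## 4. Test Problems and Lower Bound

We now show that neither the bound on $N$ nor the bound on the slacks can be made polynomial. The notation of this section is independent of the preceding proofs.

Let $S$ be a sufficiently large power of two, and put

$$\beta=S^{-8},\quad X=S^9,\quad\eta=S^{-20},\quad M=S^{90},\quad g=\lceil40\sqrt{S\log S}\rceil,\quad\kappa=2^{-g},\quad K=\kappa^{-4}.$$

Note that $\kappa$ is smaller than every fixed power of $1/S$.

### 4.1. Construction

There are two kinds of blocks, each with an order $s\in\{0,\dots,S\}$.

A *ratchet* has an output that sticks to a grid of mesh about $2^{-s}$. It subtracts a parabola from a piecewise linear approximation of a parabola. The approximation is obtained by repeated folding, as in [17,18]; see [19] for a use of such formulations in smoothed lower bounds. Folding requires right-hand sides far smaller than the noise.

A *gauge* supplies these right-hand sides. It is a sum of ratchets that moves so as to cancel the noise in one constraint. It leaves a residual of size about $4^{-s}$, and averages of such residuals are accThese averages are accurate enough to build ratchets of order $s+g$.

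- **To construct a gauge of order $s$**

Take new ratchets of orders $0,\dots,s$, with outputs $x^{(0)},\dots,x^{(s)}$, and an offset $\xi\in[-S^2,0]$. The cost of the gauge is the sum of their costs. Its output is

$$r=\frac1{20}\sum_{i=0}^s2^{-i}x^{(i)}-\xi .$$

Before Lemma 9 we define a nonnegative random number called the *reading* of the gauge. We will prove by induction that its mean $\mu_s$ satisfies

$$S^{-15}4^{-s}\le\mu_s\le S^64^{-s}. \tag{9}$$

- **To construct a ratchet of order $s$**

Put $\epsilon=2^{-s}$, $L=\log(X/\epsilon)\le2S$, and $e_j=X2^{-j}$ for $0\le j\le L$. At each level $j=1,\dots,L$, create two groups $E_j,F_j$ of $M$ nodes. Their respective *targets* are

$$6e_j+e_j(1+\eta(L-j))\qquad\text{and}\qquad6e_j .$$

Treat $E_0,F_0,E_{L+1}$ as single dummy nodes without constraints.

At level $j$ there are three types of nonnegative flows, with one flow for every pair of nodes in the indicated groups:

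| Groups joined | Range | Total flow |
|---|---|---|
| $E_j$ and $E_{j+1}$ | $0\le j\le L$ | $z_j^+$ |
| $F_j$ and $E_{j+1}$ | $0\le j\le L$ | $z_j^-$ |
| $E_j$ and $F_j$ | $1\le j\le L$ | $z_j^0$ |

The variable representing a level-$j$ flow is $u=e_j\kappa^{-2}\times\text{flow}$. We impose $0\le u\le\kappa^{-3}$ and $z_0^++z_0^-\le X/2$. The output is $x=z_0^+-z_0^-$.

The *load* $\ell_i$ of a node is the sum of its incident flows. A node at level $j$, in a group with target $t$, has one constraint and one cost.

*(a)* If $e_j>\kappa$, put $a_i=e_j\kappa^{-2}$. The constraint is $a_i\ell_i\ge a_it/M$, and the cost is $2a_i\ell_i$.

*(b)* If $e_j\le\kappa$, attach a new gauge of order $s'=\log(\kappa/e_j)\le s-g$, with output $r$, and put $a_i=M\mu_{s'}/t$. The constraint is $a_i\ell_i\ge r$. The cost is $2a_i\ell_i-r$ plus the cost of the gauge.

If (9) holds for the smaller orders, then in both cases

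$$e_j\kappa^{-2}\le a_i\le S^{96}e_j\kappa^{-2}. \tag{10}$$

Given a *tilt* $\gamma\in[-S^{-4},S^{-4}]$, the cost of the ratchet is

$$\sum_{j=0}^L\omega_j(z_j^++z_j^-)-\frac{1-\beta}2x^2+\gamma x+\text{node costs},\qquad\omega_j=\frac{e_j}2\big(1+\kappa(L-j)\big). \tag{11}$$

- **To assemble the test problem**

The lower level is one ratchet of order $S$ with tilt $S^{-4}v$, where $v\in[-1,1]$. Its objective is concave, and $v$ enters only the linear cost.

A ratchet has at most $S^{182}$ variables and constraints of its own. Its gauges consist of at most $S^{93}$ ratchets, whose orders are smaller by at least $g$. The total number of variables and constraints is therefore at most

$$S^{200(1+S/g)}\le\kappa^{-1/4}. \tag{12}$$

By (10) and (12), SA₁ holds. For SA₂, set the variables contributing to each $z_j^0$ equal to $\kappa^{-3}/2$, and all others equal to 1. Every slack is then at least 1. The bounds on the variables give the required radius.

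- **To describe the perturbation**

Apply SA₃, and translate the variables so that their lower bounds are zero again. Apart from a constant, the effect is as follows. Each variable acquires a cost error of at most $\kappa^4$. Each tilt and each remaining right-hand side moves by at most $\kappa^3$. For a node of kind (b), this last change is a shift of the offset.

For the proof, choose all offsets and all inner tilts independently and uniformly in their ranges. Conditional on the noise, their shifted values have a joint law within total variation $\kappa^2$ of that uniform law. At a cost of $\kappa^2$ in probability, we may therefore assume that the shifted values are exactly uniform, mutually independent, and independent of the noise.

The means $\mu_s$ refer to this model. In it, disjoint blocks are independent, and gauges of equal order have the same law.

The *nominal load* $\ell_i^*$ is the perturbed right-hand side divided by $a_i$ in case (a). In case (b), it is the reading divided by $a_i$. A ratchet is *sound* if its gauges work, in the sense defined before Lemma 9, and the nominal loads of every group sum to its target up to a relative error $\eta/30$. Soundness does not involve the ratchet's own tilt.

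### 4.2. Main Lemmas

**Lemma 7.** *For a sound ratchet satisfying (10), there are a continuous function $\Psi$ on $[-X,X]$, a finite set $Z$ and a signed measure $\nu$, all independent of the tilt, with the following properties.*

*(i) $\Psi(0)=0$ and $|\Psi(x)-\beta x^2/2|\le1$.*

*(ii) As measures, with $\delta_z$ the unit mass at $z$,*

$$\Psi''=-(1-\beta)\,dx+\epsilon\sum_{z\in Z}\delta_z+\nu .$$

*The points of $Z$ are at least $(1-\eta)\epsilon$ apart, $|Z|\le2X/\epsilon$, and the total variation satisfies $\|\nu\|\le S^{11}\kappa$.*

*(iii) Up to a constant, the cost of each feasible point is at least $\Psi(x)+\gamma x$. Equality is attainable if $x\in Z$, $|x|\le S^8$, and the neighbors of $x$ in $Z$ are within $3\epsilon$. Points attaining equality at different elements of $Z$ have different active sets.*

**Proof.** Let $d_j=\ell^*(E_j)-\ell^*(F_j)$, where $\ell^*(\cdot)$ denotes the sum over a group. Define

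$$x_0=x,\qquad x_j=d_j-|x_{j-1}|,\qquad\Pi(x)=\sum_{j=0}^L\omega_j|x_j| .$$

A sequence $t_j=e_j(1+\zeta(L-j))$ satisfies $t_j-\sum_{i>j}t_i=\epsilon+2\zeta(e_j-\epsilon)$. By soundness, $d_j$ is within $\eta e_j/2$ of this sequence for $\zeta=\eta$. Hence

$$d_j-\sum_{i>j}d_i\ge(1-\eta)\epsilon,\qquad2\Big(\omega_j-\sum_{i>j}\omega_i\Big)=\epsilon+2\kappa(e_j-\epsilon)\ge\kappa e_j. \tag{13}$$

The zeros of $x_j$ are the $2^j$ numbers $\pm d_1\pm\dots\pm d_j$. Let $Z$ consist of all these zeros in $[-X,X]$. By (13) they have the stated spacing, and every second one is a zero of $x_L$.

Near a zero of $x_j$, each $|x_i|$ with $i>j$ equals a positive constant minus $|x_j|$. So $\Pi'$ jumps there by $\epsilon+2\kappa(e_j-\epsilon)$. The excesses over $\epsilon$ sum to at most $2\kappa X(L+1)$.

If $d_j=e_j$ and $\omega_j=e_j/2$, then $\Pi-\Pi(0)$ interpolates $x^2/2$ at the multiples of $\epsilon$. The actual parameters change this function by $O((\eta+\kappa)LX^2)=O(1/S)$.

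*The cost errors.* Let $R(z,\ell)$ be the least total cost error among nonnegative flows with type totals $z$ and loads $\ell$. It is convex. Its domain consists of the nonnegative pairs $(z,\ell)$ for which, in each group, the loads and the incident type totals have the same sum. We claim that

$$|R(z,\ell)-R(z',\ell')|\le C\kappa^2\sum_je_j\,\|(z-z',\ell-\ell')_j\|_1, \tag{14}$$

where the subscript selects the coordinates of level $j$.

Start from flows realizing $(z',\ell')$. Reduce them until no total or load exceeds its value in $(z,\ell)$. The amount removed from a type is at most its own excess plus the excesses in its two groups. Then distribute each type's deficit over pairs of nodes, in proportion to the product of their deficits; dummy nodes have weight one. This realizes $(z,\ell)$. The error per unit of level-$j$ flow is at most $\kappa^2e_j$, so (14) follows.

Extend $R$ to a convex function satisfying (14) everywhere, by infimal convolution with the norm in (14).

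Define $z(x)$ by $z_j^\pm=(x_j)_\pm$ and $z_j^0=\ell^*(F_j)-(x_j)_-$. Put

$$\Psi(x)=\Pi(x)+R(z(x),\ell^*)-\tfrac{1-\beta}2x^2-\text{const},\qquad\Psi(0)=0 .$$

The term $R(z(x),\ell^*)$ is $C\kappa^2X$-Lipschitz and is convex between consecutive points of $Z$. At a zero of $x_j$, only coordinates of levels $i\ge j$ change direction. Using a subgradient of $R$ there, its derivative jumps by at least $-C\kappa^2e_j$. Its second derivative therefore has negative mass, and hence total variation, at most $C\kappa^2XL$. This proves (i) and (ii).

*The cost inequality.* Consider a feasible point with output $x$, totals $z$ and loads $\ell$. Put $o_j=\min\{z_j^+,z_j^-\}$, and let $\Delta_j$ be the sum of $|\ell_i-\ell_i^*|$ over level $j$. The group sums give

$$z_j^+-z_j^-=\ell(E_j)-\ell(F_j)-(z_{j-1}^++z_{j-1}^-).$$

Since $z_j^++z_j^-=|z_j^+-z_j^-|+2o_j$, induction yields

$$|z_j^+-z_j^--x_j|\le\sum_{i\le j}\Delta_i+2\sum_{i<j}o_i. \tag{15}$$

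We estimate the three parts of the cost.

- By (13) and (15), the first sum in (11) is at least $\Pi(x)+\kappa\sum e_jo_j-2\sum e_j\Delta_j$.
- By (14) and (15), the cost error is at least $R(z(x),\ell^*)-C\kappa^2\sum e_j(o_j+\Delta_j)$.
- Each node cost exceeds its minimum, which is attained at $\ell_i=\ell_i^*$, by at least $\kappa a_i|\ell_i-\ell_i^*|$. This is immediate in case (a). In case (b), it is Lemma 9(i) for a smaller order.

Since $\kappa a_i\ge e_j/\kappa$, we obtain

$$\text{cost}\ge\text{const}+\Psi(x)+\gamma x+\frac\kappa2\sum_je_j(o_j+\Delta_j). \tag{16}$$

For $x$ as in (iii), we have $|x_L|\le3\epsilon$. Thus $|x_j|\le3\epsilon+\sum_{i>j}d_i\le5e_j$, and $z(x)\ge0$. Flows attaining $R(z(x),\ell^*)$ satisfy all the upper bounds and give equality.

Conversely, equality in (iii) forces $o_j=\Delta_j=0$, and so $z=z(x)$. The active bounds $u\ge0$ then determine the signs of all the $x_j$. These signs distinguish the points of $Z$. □

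Call $x$ *pinned* for the tilt $\gamma$ if

$$\Psi(x')+\gamma x'\ge\Psi(x)+\gamma x-\frac\epsilon{10}|x'-x|\qquad\text{for all }x'\in[-X,X]. \tag{17}$$

Taking $x'=0$ shows that pinned points satisfy $|x|\le S^8$. Put $W=2S^6\epsilon$. Call a tilt *good* if every pinned point satisfies $|\nu|([x-W,x+W])\le\beta\epsilon$.

**Lemma 8.** *In the setting of Lemma 7, the tilts that are not good have Lebesgue measure at most $S^{26}\kappa$. For a good tilt, every pinned $x$ lies in $Z$, has both neighbors within $3\epsilon$, and satisfies*

$$\Psi(x+t)+\Psi(x-t)-2\Psi(x)\le2\beta t^2\qquad(W/2\le t\le W). \tag{18}$$

**Proof.** Partition the line into half-open intervals of length $W$. Call an interval *heavy* if it and its two neighbors together carry $|\nu|$-mass greater than $\beta\epsilon$. There are at most $3\|\nu\|/(\beta\epsilon)$ heavy intervals.

If $\gamma$ is not good, some pinned point lies in a heavy interval $H$. By (17), $-\gamma$ is within $\epsilon/10$ of the convex hull of the one-sided derivatives of $\Psi$ on $H$. This confines $\gamma$ to an interval of length at most $3W+|\nu|(H)$. Summing over $H$ proves the first assertion.

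Now let $\gamma$ be good and $x$ pinned. Suppose that $x\notin Z$. Both one-sided derivatives of $\Psi+\gamma x$ then have modulus at most $(0.1+\beta)\epsilon$. On one side, there is no point of $Z$ within $0.45\epsilon$. The average outward slope over that distance is at most $(0.1-0.225+O(\beta))\epsilon$, which contradicts (17).

So $x\in Z$, and each outward derivative is at most $(1.1+\beta)\epsilon$. If a neighbor were farther than $3\epsilon$, the average outward slope over that distance would be at most $(1.1-1.5+O(\beta))\epsilon$. This again contradicts (17).

Finally, integrate $(t-|x'-x|)_+$ against $\Psi''$. Using the spacing of $Z$ and the inequality $\sum_{i\in\mathbb Z}(t-|i|a)_+\le t^2/a+a/4$, the left side of (18) is at most

$$(\beta+2\eta)t^2+\epsilon^2+\beta\epsilon t\le2\beta t^2 .\qquad□$$

For a gauge whose ratchets are sound, define

$$G_\tau(\xi)=\min_{x^{(i)}\in[-X,X]}\Big\{\sum_{i=0}^s\big(\Psi_i(x^{(i)})+\gamma_ix^{(i)}\big)+|r|+\tau r_+\Big\},\qquad\tau\in\{0,\pm\kappa\}. \tag{19}$$

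The gauge *works* if its ratchets are sound, their tilts are good, and these three problems have the same unique minimizer. Its *reading* $\varrho$ is then the value of $r_+$ at that minimizer. Otherwise, its reading is zero.

**Lemma 9.** *Consider a gauge of order $s$ whose ratchets satisfy (10), and put $D_s=S^64^{-s}/20$.*

*(i) If the gauge works, then $\varrho\le D_s$. For every feasible point and every $a\ge r_+$,*

$$\text{cost of the gauge}+2a-r\ge\text{const}+\kappa|a-\varrho| ,$$

*and equality is attainable with $a=\varrho$.*

*(ii) Conditional on its ratchets being sound, the gauge works with probability at least $1-S^{32}\kappa$, and its mean reading is at least $S^{-14}4^{-s}/3$.*

**Proof.** Suppose first that the ratchets are sound and their tilts are good. The function $|r|+\tau r_+$ is 2-Lipschitz. Hence, for every real $\xi$, each coordinate of a minimizer in (19) is pinned.

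Move $x^{(i)}$ by $\pm t$ and $\xi$ by $\pm2^{-i}t/20$, which leaves $r$ unchanged. By (18),

$$G_\tau(\xi+d)+G_\tau(\xi-d)-2G_\tau(\xi)\le80S^{-2}d\qquad(d=D_s,2D_s,4D_s,\dots,D_0). \tag{20}$$

Lemma 7(i) gives $-2(S+1)\le G_\tau(\xi)\le2|\xi|$.

For $|\xi|\le S^2$ and either sign, put $\psi(d)=(G_\tau(\xi\pm d)-G_\tau(\xi))/d$. Then (20) gives $\psi(2d)\le\psi(d)+40S^{-2}$. Consequently,

$$\psi(D_s)\ge\psi(D_0)-80/S\ge-1/4 .$$

A minimizer with $|r|\ge D_s$ would give $\psi(D_s)\le-(1-\kappa)$ for one sign. So all minimizers have $|r|<D_s$.

For $a\ge r_+$, we have $2a-r+\tau a\ge|r|+\tau r_+$. If the gauge works, then $G_\tau=G_0+\tau\varrho$. Taking $\tau=\pm\kappa$ and using Lemmas 7(iii) and 8 proves (i).

For (ii), condition on the functions $\Psi_i$. We use an isolation argument in the manner of [10,20]. Restrict (19), with $\tau=0$, to $\prod_iZ_i$.

As a function of $\gamma_i$, the restricted minimum has at most $|Z_i|$ breakpoints. Suppose that $\gamma_i$ is farther than $2^i\zeta/(1-\eta)$ from all of them. Then changing the optimal $i$th coordinate costs more than $\zeta$. Summing over $i$, the probability that two points of $\prod_iZ_i$ are both $\zeta$-optimal is at most

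$$4S^{13}4^s\zeta. \tag{21}$$

For good tilts, the minimizers for $\tau=\pm\kappa$ belong to $\prod_iZ_i$ and are $\kappa D_s$-optimal for $\tau=0$. Lemma 8 and (21) therefore give the stated probability.

For the mean, put $\delta=S^{-14}4^{-s}$. Let $\mathcal E$ be the event that the tilts are good and only one point of $\prod_iZ_i$ is $2\delta$-optimal. Then $\mathbb P(\mathcal E^c)\le9/S$.

On $\mathcal E$, the gauge works and has the same minimizer at $\xi$ and $\xi+\delta$. Thus

$$G_0(\xi+\delta)-G_0(\xi)=|r-\delta|-|r|\ge\delta-2\varrho .$$

Outside $\mathcal E$, this difference is at least $-\delta$. On the other hand, for any tilts its mean over $\xi$ is

$$S^{-2}\Big(\int_0^\delta G_0-\int_{-S^2}^{-S^2+\delta}G_0\Big)\le\delta/10 .$$

It follows that $\mathbb E\varrho\ge\delta/3$. □

**Lemma 10.** *Inequality (9) holds for all $s\le S$. Each ratchet is sound, and each gauge works, with probability at least $1-\kappa^{1/2}$.*

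**Proof.** We use induction on the order, treating ratchets before gauges. This is also the order in which Lemmas 7–9 depend on one another.

In a group of kind (a), the relative error is at most $M\kappa^3<\eta/30$.

In a group of kind (b), the readings are independent and identically distributed. By induction, they lie in $[0,S^{21}\mu_{s'}]$. Hoeffding's inequality [21] bounds the probability that the mean of $M$ independent variables in $[0,B]$ deviates by $t$ from its expectation by $2\exp(-2Mt^2/B^2)$. A relative error above $\eta/30$ therefore has probability at most $2\exp(-S^8/450)\le\kappa$.

Together with Lemma 9(ii), each block adds at most $S^{32}\kappa$ to the failure probabilities of its parts. By (12), the total is at most $\kappa^{1/2}$. Lemma 9 then gives (9) for the current order. □

### 4.3. Main Result

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For infinitely many $K$, there is a lower-level problem satisfying SA₁–SA₂ with $U=[-1,1]$, with constant $Q\preceq0$, $A$ and $h$, and with affine $q(v)$. Under SA₃, with probability tending to one as $K\to\infty$:*

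*(i) $N\ge K^{c_0\log K/\log\log K}$. This many active sets occur under every selection of one global minimizer for each $v$.*

*(ii) For a set of $v$ of measure at least 1, every global minimizer has a positive slack below $K^{-c_0\log K/\log\log K}$.*

**Proof.** Suppose that the outer ratchet is sound. By Lemma 8, its shifted tilt is good for a set of $v$ of measure at least 1. The corresponding tilts have measure at least $S^{-4}$.

For each such tilt, Lemmas 7 and 8 show that every global minimizer attains equality in Lemma 7(iii). Its output is a point of $Z$ that minimizes $\Psi(x)+\gamma x$.

At such a point, $\Psi'$ jumps by at most $(1+\beta)2^{-S}$. So one point of $Z$ serves a set of good tilts of measure at most $2^{1-S}$. At least $2^{S-1}S^{-4}$ different points occur, and they have different active sets.

At these minimizers, $z=z(x)$ and $|x_L|\le3\epsilon$, so $0<z_L^0\le7\epsilon$. Some bound $u\ge0$ therefore has a positive slack of at most $7\kappa^{-2}4^{-S}$.

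Since $\log K=4g=\Theta(\sqrt{S\log S})$, we have $S=\Theta(\log^2K/\log\log K)$. This gives (i) and (ii).

By Lemma 10, these conclusions hold with probability at least $1-\kappa^{1/2}-\kappa^2$ over the offsets, the inner tilts and the noise. By Fubini's theorem, some fixed choice of the offsets and inner tilts has at least this probability over the noise alone. □

## 5. Conclusions

We have estimated the smoothed number of optimal active sets for a quadratic follower with linear constraints, Lipschitz data, bounded feasible sets and a uniform Slater margin. For a fixed number of leader variables, quasi-polynomially many cuts suffice in expectation to make the KKT reformulation exact. The count cannot be reduced to a polynomial, even for one leader variable and a concave follower. Thus the polynomial smoothed bounds known for linear and for binary programs do not extend to nonconvex quadratic programs in this model.

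The two exponents still differ by a factor $\log\log K$. The bound for Algorithm 1 counts rounds, and each round requires nonconvex global optimization. The results do not cover nonlinear lower-level constraints or nonquadratic lower-level objectives. It also remains open whether perturbing $A$ and $Q$ as well restores a polynomial bound.

## References

1. Elsobky, B.; Ashry, G. An active-set Fischer–Burmeister trust-region algorithm to solve a nonlinear bilevel optimization problem. *Fractal Fract.* **2022**, *6*, 412.
2. Mirrlees, J.A. The theory of moral hazard and unobservable behaviour: Part I. *Rev. Econ. Stud.* **1999**, *66*, 3–21.
3. Murty, K.G. Computational complexity of parametric linear programming. *Math. Program.* **1980**, *19*, 213–219.
4. Sugishita, N.; Carvalho, M. Complexity of bilevel linear and bilevel pricing problems with a single upper-level variable. arXiv:2510.21126.
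5. Spingarn, J.E.; Rockafellar, R.T. The generic nature of optimality conditions in nonlinear programming. *Math. Oper. Res.* **1979**, *4*, 425–430.
6. Spielman, D.A.; Teng, S.-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* **2004**, *51*, 385–463.
7. Bach, E.; Huiberts, S. Optimal smoothed analysis of the simplex method. arXiv:2504.04197.
8. Kelner, J.A.; Spielman, D.A. A randomized polynomial-time simplex algorithm for linear programming. In Proceedings of STOC, 2006; pp. 51–60.
9. Bach, E.; Black, A.E.; Huiberts, S.; Kafer, S. Beyond smoothed analysis: Analyzing the simplex method by-the-book. arXiv:2510.21613.
10. Beier, R.; Vöcking, B. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.* **2006**, *35*, 855–881.
11. Moitra, A.; O'Donnell, R. Pareto optimal solutions for smoothed analysts. arXiv:1011.2249.
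12. Brunsch, T.; Röglin, H. Improved smoothed analysis of multiobjective optimization. arXiv:1111.1546.
13. Kelner, J.A.; Nikolova, E. On the hardness and smoothed complexity of quasi-concave minimization. In Proceedings of FOCS, 2007; pp. 472–482.
14. Blankenship, J.W.; Falk, J.E. Infinitely constrained optimization problems. *J. Optim. Theory Appl.* **1976**, *19*, 261–281.
15. Mitsos, A.; Lemonidis, P.; Barton, P.I. Global solution of bilevel programs with a nonconvex inner program. *J. Glob. Optim.* **2008**, *42*, 475–513.
16. Minty, G.J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **1962**, *29*, 341–346.
17. Ben-Tal, A.; Nemirovski, A. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* **2001**, *26*, 193–205.
18. Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Netw.* **2017**, *94*, 103–114.
19. Huiberts, S.; Lee, Y.T.; Zhang, X. Upper and lower bounds on the smoothed complexity of the simplex method. arXiv:2211.11860.
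20. Mulmuley, K.; Vazirani, U.V.; Vazirani, V.V. Matching is as easy as matrix inversion. *Combinatorica* **1987**, *7*, 105–113.
21. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
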